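# On the coverage of percentile intervals for maximum depth and other robust estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Maximum depth estimators are robust and efficient, but the usual theory of the bootstrap does not apply to them. This paper shows that percentile intervals do not need a consistent bootstrap. Take any real statistic of independent observations, evaluate it on random half-samples, and widen the percentile interval by allowing $K$ altered observations in each half-sample. Up to an error $C(\log K/K)^{1/2}$, this interval covers any given target at least as often as the textbook interval of a normal estimator with the same median bias as the median of the half-sample values. The constant $C$ depends only on the level. No symmetry, smoothness, rate or limit law is assumed, and the normal benchmark is attained. For statistics that resist any fixed number of outliers, the widening can be dropped asymptotically. For affine equivariant location estimators at centrally symmetric distributions, the median bias is zero. Finally, consider the maximum projection depth estimator at a smooth, positive, centrally symmetric density in dimension $d\ge2$, and assume that its limiting minimizer is unique, which is automatic for $d=2$. Then Efron's bootstrap is inconsistent, and yet its percentile intervals have at least their nominal coverage in the limit.

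**Keywords:** data depth, maximum depth estimator, percentile interval, half-sampling, bootstrap, breakdown point, isoperimetric inequality

**MSC(2020):** 62G09, 62G15, 62G35, 60E15

## 1 Introduction

Inference with the univariate median is simple. Two order statistics give a distribution-free confidence interval, and that interval is almost as hard to break down as the median itself. Hartigan [1] found a resampling counterpart: for symmetric data, quantiles of the means of random subsamples are exact confidence limits. Efron's percentile method [2] applies such a recipe to any estimator. It is usually justified by showing that the resampling distribution consistently estimates a normal limit law.

Many robust multivariate estimators fall outside this justification. Building on the projection median [3], Zuo and Lai [4] proposed an affine equivariant maximum depth estimator with a high breakdown point and high efficiency, and studied it without assuming symmetry. Its limit is the minimizer of a supremum of a Gaussian process with drift. For inference they suggested the bootstrap, and left the details open. However, the bootstrap is inconsistent for functionals with a nonlinear directional derivative [5, 6], and also for estimators with cube root asymptotics [7, 8].

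The known remedies replace the procedure. Small subsamples [9] require a limit law and a known or estimated rate. The corrected bootstraps of [6, 10] require estimates of the local structure of the problem. Inverting sign-change tests requires symmetry. The convex hull method [11] has a finite sample guarantee in terms of median bias alone, but it splits the data into disjoint blocks, and in regular problems its interval is longer on average than the Wald interval. Bootstrap limits under stability conditions are studied in [12]. Meanwhile, percentile intervals were seen to overcover in simulations of a cube root problem [8], and a similar effect was found numerically for credible intervals in monotone regression [13]. This suggests a question. Can the robustness of an estimator, with no limit theory at all, guarantee the coverage of its percentile interval?

This paper shows that it can, apart from median bias. Theorem 1 is a finite sample inequality for an arbitrary statistic of independent observations. It says that once $K$ outliers are allowed for in each half-sample, the normal linear case is the least favorable one for the percentile method, up to an error $C(\log K/K)^{1/2}$. This error is the same for all statistics, distributions, sample sizes and dimensions. For an affine equivariant location estimator and centrally symmetric data, the guarantee applies to the center of symmetry. Without symmetry it applies to the median of the sampling distribution of the half-sample median, and the theorem bounds the loss at any other target. If a fixed number of outliers has a negligible effect, the conclusion passes asymptotically to the ordinary half-sample percentile interval.

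The proof combines two inequalities. The first bounds the leave-one-out changes of a resampling probability. It refines the stability bound for bagging of Soloff, Barber and Willett [14] by the argument of the $2/\pi$ theorem for Boolean functions [15], and its Gaussian prototype is due to Bakry and Ledoux [16]. The second is a version of Bobkov's isoperimetric inequality [17] for general product spaces. Such versions were given by Bobkov and Götze [18]. The one used here approaches the Gaussian constant for slowly varying functions. The constants in the two inequalities match exactly when each observation is kept with probability one half.

Section 2 defines the interval and records its breakdown robustness. Section 3 gives the coverage theorems and shows in what sense they are sharp. Section 4 treats the bootstrap of the estimator of [4], and Section 5 discusses limitations. Proofs are collected in the Appendix.

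## 2 A percentile interval and its primary properties

### 2.1 Half-samples, envelopes and percentile intervals

Let $X_1,\dots,X_n$ be independent random elements of a Polish space $\mathcal X$. They need not be identically distributed. Fix $q\in(0,1)$. A *resample* $Y=(Y_1,\dots,Y_n)$ has $Y_i=X_i$ with probability $q$ and $Y_i=*$ (absent) otherwise, independently over $i$. For $q=1/2$ we call it a *half-sample*. The symbols $P^*$ and $E^*$ refer to this randomization with the data fixed.

A *statistic* is any Borel function $\tau:(\mathcal X\cup\{*\})^n\to\mathbb R$. Let $d_H(y,y')$ be the number of coordinates in which $y$ and $y'$ differ. For an integer $K\ge0$ define the *envelopes*

$$\tau_K^-(y)=\inf_{d_H(y,y')\le K}\tau(y'),\qquad \tau_K^+(y)=\sup_{d_H(y,y')\le K}\tau(y').\tag{1}$$

These are the extreme values that can be produced by replacing, adding or deleting $K$ observations, as in the definition of the breakdown point [19]. Hamming neighborhoods of Borel sets are analytic, so all functions used below are universally measurable.

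Fix $\alpha\in(0,1/2)$. The interval studied in this paper is $[L,U]$, where

$$L=\inf\{c:P^*(\tau_K^-(Y)\le c)\ge\alpha\},\qquad U=\sup\{c:P^*(\tau_K^+(Y)\ge c)\ge\alpha\}.\tag{2}$$

For $K=0$ it is the *ordinary* percentile interval of nominal level $1-2\alpha$. Let $M$ be the median of $\tau(Y)$ under $P^*$, taking the midpoint if the median is not unique. Then $L\le M\le U$.

For a translation equivariant location estimator $T$ in $\mathbb R^d$ and a unit vector $a$, we take $\tau=a'T$, computed from the observations present. At the empty resample we put $\tau_K^\mp=\mp\infty$, which is automatic when $K\ge1$. The value assigned to $\tau$ there does not affect $L$ or $U$. Indeed, for $K\ge1$, a resample within distance $K$ of the empty one is also within distance $K$ of a one-point sample at an arbitrary position.

### 2.2 The interval of the maximum depth estimator

Let $w$ be nondecreasing on $[0,1]$, with $w(0)=0$, $w>0$ on $(0,1]$, and a Lipschitz derivative. The weight functions used in [4] have these properties. Put $\omega(r)=w(1/(1+|r|))$ and $\psi(r)=r\omega(r)$. For a univariate distribution $G$ with median $m$ and median absolute deviation $\sigma=\sigma(G)>0$, the depth weighted mean is

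$$\mu(G)=m+\sigma\,\frac{\int\psi((y-m)/\sigma)\,dG(y)}{\int\omega((y-m)/\sigma)\,dG(y)}.\tag{3}$$

For a distribution $G$ on $\mathbb R^d$, let $G_u$ be its projection on $u\in S^{d-1}$. The outlyingness of a point $x$ is

$$O(x,G)=\sup_{u\in S^{d-1}}\frac{u'x-\mu(G_u)}{\sigma(G_u)}.\tag{4}$$

The maximum depth functional $T(G)$ of [4] is the centroid of the set of minimizers of $O(\cdot,G)$. The estimator is its value at an empirical distribution. If some projected scale of a sample vanishes, as happens for very small samples, we use the sample mean instead. The estimator is affine equivariant, and its interval keeps a breakdown point near one half when $K+d=o(n)$; compare [20].

**Proposition 1.** *Let $q=1/2$, let $\tau=a'T$ with $T$ the maximum depth estimator, and suppose that no hyperplane contains more than $d$ data points. Then $L$ and $U$ stay bounded when at most*

$$n/2-\sqrt{n\log(1/\alpha)}-2(K+d+1)$$

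*data points are replaced arbitrarily, provided that this number is nonnegative.*

## 3 Coverage of the percentile interval

### 3.1 Preliminary lemmas

Let $N$ be a standard normal variable, with distribution function $\Phi$ and density $\varphi$. Put

$$z=\Phi^{-1}(1-\alpha),\quad \rho=\sqrt{\frac{1-q}{q}},\quad I(y)=\varphi(\Phi^{-1}(y)),\quad \Psi_t(y)=\Phi(\Phi^{-1}(y)+t).$$

Thus $\rho=1$ for half-samples. We write $E_i$ and $\mathrm{Var}_i$ for the mean and variance over $X_i$ with the other observations fixed.

The first lemma holds for every data set.

**Lemma 1.** *Let $f:(\mathcal X\cup\{*\})^n\to[0,1]$ change by at most $\epsilon$ when one coordinate is changed. Put $p=E^*f(Y)$ and $p_i=E^*(f(Y)\mid Y_i=*)$. Then $p_i$ does not depend on $X_i$, $|p-p_i|\le\epsilon$, and*

$$\rho^2\sum_{i=1}^n(p-p_i)^2\le I(p)^2+\epsilon.$$

Since $(\Phi^{-1})'=1/I$, the function $\rho\Phi^{-1}(p)$ of the data has a discrete gradient of length at most about one, as long as $p$ stays away from $0$ and $1$. The next two lemmas show that such a function is essentially no more dispersed than $N$.

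**Lemma 2.** *Let $h:\mathcal X^n\to(0,1)$. Suppose that changing one coordinate multiplies each of $h$ and $1-h$ by at most $e^\delta$. Then*

$$I(Eh)\le E\Big(I(h)^2+e^{2\delta}\sum_{i=1}^n\mathrm{Var}_i\,h\Big)^{1/2}.$$

**Lemma 3.** *Let $t>0$, $0<\epsilon\le1/2$ and $g:\mathcal X^n\to[0,t]$. Suppose that there are functions $g_i$, not depending on the $i$-th coordinate, such that everywhere*

$$|g-g_i|\le\epsilon,\qquad\sum_{i=1}^n(g-g_i)^2\le1+\epsilon.$$

*Then, with $C_t$ depending only on $t$,*

$$P(g<t)\ge\Psi_t(P(g=0))-C_t\sqrt{\epsilon\log(1/\epsilon)}.$$

### 3.2 Finite sample coverage

For $K\ge2$ put $\varepsilon_K=(\log K/K)^{1/2}$. The following is the main result.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent, and let $\tau$ be any statistic. Let $K\ge2$ and $c\in\mathbb R$.*

(i) *For $\alpha<\beta<1$ and $t=\rho(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha))$,*

$$P\{P^*(\tau_K^-(Y)\le c)>\alpha\}\ \ge\ \Psi_t\big(P\{P^*(\tau(Y)\le c)\ge\beta\}\big)-C\varepsilon_K,\tag{5}$$

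*where $C$ depends only on $\alpha$, $\beta$ and $q$.*

(ii) *If $b\in\mathbb R$ satisfies $P(M<c)\le\Phi(b)\le P(M\le c)$, then*

$$P(L\le c\le U)\ \ge\ \Phi(b+\rho z)-\Phi(b-\rho z)-C\varepsilon_K,\tag{6}$$

*where $C$ depends only on $\alpha$ and $q$. In particular, for half-samples, each median of the sampling distribution of $M$ is covered with probability at least $1-2\alpha-C\varepsilon_K$.*

**Remark 1.** Suppose that an estimator is exactly normal with known standard deviation $s$, and falls below $c$ with probability $\Phi(b)$. The interval "estimate $\pm zs$" covers $c$ with probability $\Phi(b+z)-\Phi(b-z)$. By (6), no statistic does worse under half-sampling, apart from $C\varepsilon_K$. At the nominal level 95%, this benchmark exceeds 94.2% for $\Phi(b)=0.6$ and 91.7% for $\Phi(b)=0.7$.

**Remark 2.** (i) *The benchmark is attained.* Let $X_i$ be uniform on $\mathcal X=\{-1,1\}$, and let $\tau$ be the sum of the observations present. Then $|\tau_K^\pm-\tau|\le2K$. Under $P^*$, $\tau(Y)$ has mean $q\sum X_i$ and variance $nq(1-q)$. For $K=o(\sqrt n)$ the central limit theorem gives

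$$(L,M,U)/(q\sqrt n)\xrightarrow{d}(N-\rho z,\,N,\,N+\rho z).$$

The coverage of $c=bq\sqrt n$ therefore tends to $\Phi(b+\rho z)-\Phi(b-\rho z)$.

(ii) *Half-sampling is singled out.* Consider a bootstrap with i.i.d. nonnegative weights of mean one and variance one, the normalization that is correct for the sample mean. By the Cauchy–Schwarz inequality, a weight is positive with probability $q\ge1/2$. Equality holds only for weights $0$ and $2$, that is, for half-sampling. Every other such bootstrap undercovers $c=0$ for the statistic in (i), which ignores the size of a positive weight. For Poisson weights, a nominal 95% becomes 86.5%.

(iii) *Some allowance for outliers is needed.* Let $\tau$ be the maximum of a half-sample of uniform variables on $[0,1]$, and take $K=0$. Then $M\ge X_{(n-1)}$ and $U\le X_{(n)}$. The median of $X_{(n-1)}$ is $1-(\lambda+o(1))/n$, where $e^{-\lambda}(1+\lambda)=1/2$. Hence the median of $M$ is missed with limiting probability at least $e^{-\lambda}>0.18$, however small $\alpha$ is.

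Under central symmetry the median bias vanishes. In that case the ordinary interval also has a finite sample guarantee, with the error probability doubled.

**Theorem 2.** *Let $X_1,\dots,X_n\in\mathbb R^d$ be independent and centrally symmetric about $\theta$. Let $T$ be any Borel estimator that is equivariant under translations and under $x\mapsto-x$. Take $\tau=a'T$ and $q=1/2$. Then, for all $n$ and $d$,*

$$P(L\le a'\theta\le U)\ge\begin{cases}1-2\alpha-C\varepsilon_K,&K\ge2,\\ 1-4\alpha,&K\ge0,\end{cases}$$

*where $C$ depends only on $\alpha$.*

The theorem applies to the estimator of [4], to the halfspace and projection medians, and to the center of the minimum volume ellipsoid. The second bound uses a tournament count like the one behind the jackknife+ [21].

### 3.3 The ordinary interval for a robust estimator

We now let the sample space, the distributions, the statistic and a target $c_n$ depend on $n$. Call the statistic *resistant at* $c_n$ if

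$$P\big(\tau_k^-(Y)\le c_n\le\tau_k^+(Y)\big)\to0\quad\text{for every fixed }k.\tag{7}$$

This says that a bounded number of outliers can rarely move the estimate across the target.

**Theorem 3.** *Let $q=1/2$. Suppose either that $K\to\infty$, or that $K=0$ and* (7) *holds.*

(i) *If $c_n$ is a median of the distribution of $M$, then $\liminf P(L\le c_n\le U)\ge1-2\alpha$.*

(ii) *If $P(\tau(Y)\le c_n)$ and $P(\tau(Y)\ge c_n)$ both have lower limit at least $1/2$, then*

$$\liminf P(L\le c_n\le U)\ge1-2\Phi(s_\alpha-z),$$

*where $s_\alpha$ solves $E\max\{\alpha,\Phi(N-s_\alpha)\}=1/2$.*

*Moreover,* (7) *holds for every sequence $c_n$ in the following case. The $X_i$ are i.i.d. from a fixed distribution on $\mathbb R^d$ with finite Fisher information for location, $\tau=a'T$ with $T$ translation equivariant, and $\tau_k^+(Y)-\tau_k^-(Y)=o_p(n^{-1/2})$ for every fixed $k$.*

**Remark 3.** (i) For $\alpha=0.025$ one finds $s_\alpha\approx0.0011$, and the bound in part (ii) exceeds 94.98%. A half-sample of an i.i.d. sample is an i.i.d. sample of random size. The hypothesis of part (ii) can thus be read off from an ordinary limit theorem, without any bootstrap theory.

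(ii) Condition (7) also holds if $\tau_k^-(Y)$ and $\tau_k^+(Y)$, centered at $c_n$ and scaled alike, have the same continuous limit law. For example, the theorem of Kim and Pollard [7] covers all consistent estimators that maximize the empirical criterion up to $o_p(n^{-2/3})$, whereas $k$ outliers change a bounded criterion by $O(k/n)$. Under its conditions, Chernoff's mode estimator has a continuous symmetric limit. Its ordinary 95% half-sample interval therefore has limiting coverage at least 94.98%, whether or not the data are symmetric.

## 4 Resampling the maximum depth estimator

In this section $T$ is the functional of Subsection 2.2, and the $X_i$ are i.i.d. from $F$.

**Assumption A1.** $F$ has a positive density with finite Fisher information for location. The density $f_u(y)$ of $F_u$ is positive and jointly continuous in $(u,y)$.

This holds for nondegenerate normal and $t$ distributions and for their finite mixtures. Put $\theta=T(F)$ and $O_*=O(\theta,F)$. Let $V$ be the set of directions at which the supremum defining $O(\theta,F)$ is attained. The next condition is taken from [4].

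**Assumption A2.** The origin is an interior point of the convex hull of $V$.

If $O_*=0$, then $V=S^{d-1}$ and A2 holds. This case is called $\mu$-symmetry in [4], and it includes central symmetry. For a continuous function $\zeta$ on the sphere define

$$\Omega_\zeta(x)=\max_{u\in V}\frac{u'x-\zeta(u)}{\sigma(F_u)}.$$

**Lemma 4.** *Assume* A1 *and* A2. *Let $G_n$ be distributions such that $\sqrt n(G_{nu}(y)-F_u(y))\to H(u,y)$ uniformly, with $H$ bounded and continuous. Then, uniformly in $u$,*

$$\sqrt n(\mu(G_{nu})-\mu(F_u))\to\dot\mu_H(u),\qquad\sqrt n(\sigma(G_{nu})-\sigma(F_u))\to\dot\sigma_H(u),$$

*where $H\mapsto\dot\mu_H$ and $H\mapsto\dot\sigma_H$ are bounded linear maps into $C(S^{d-1})$. The sequence $\sqrt n(T(G_n)-\theta)$ is bounded, and its limit points minimize $\Omega_\zeta$ for $\zeta=\dot\mu_H+O_*\dot\sigma_H$.*

Let $\mathbb B$ be the $F$-Brownian bridge indexed by halfspaces, and put $Z=\dot\mu_{\mathbb B}+O_*\dot\sigma_{\mathbb B}$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$. Write $\Theta(\zeta)$ for the minimizer of $\Omega_\zeta$ when it is unique.

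**Assumption A3.** $\Omega_Z$ has a unique minimizer almost surely.

**Remark 4.** (i) Assumption A3 follows from A1 and A2 if $d=2$ or if $V$ has exactly $d+1$ points; see the Appendix. Uniqueness is asserted for all $d$ in [4], but we do not rely on that argument. (ii) Under A1–A3, the estimator, centered at $\theta$ and multiplied by $\sqrt n$, converges in law to $\Theta(Z)$. The scale term $O_*\dot\sigma_{\mathbb B}$ is absent from Theorem 2 of [4]. The two forms agree under $\mu$-symmetry.

**Theorem 4.** *Assume* A1 *and* A2, *and let $\tau=a'T$. Use either half-samples with $0\le K=o(\sqrt n)$, or Efron's bootstrap with $K=0$.*

(i) *Both $L$ and $U$ equal $a'\theta+O_p(n^{-1/2})$.*

(ii) *Under* A3, *the variables $L$, $M$ and $U$, centered at $a'\theta$ and multiplied by $\sqrt n$, converge in law to the quantiles $L_\infty$, $M_\infty$ and $U_\infty$ of orders $\alpha$, $1/2$ and $1-\alpha$ of $a'\Theta(Z+Z_1)$ given $Z$. With $\Phi(b)=P(M_\infty\le0)$,*

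$$\lim P(L\le a'\theta\le U)\ge\Phi(b+z)-\Phi(b-z).$$

*If $O_*=0$, or if $V$ has $d+1$ points, then $b=0$ and the limit is at least $1-2\alpha$.*

(iii) *Under* A3, *if $d\ge2$ and $F$ is centrally symmetric, then for every unit vector $a$,*

$$E\,\mathrm{Var}\big(a'\Theta(Z+Z_1)\mid Z\big)>\mathrm{Var}\big(a'\Theta(Z)\big),\tag{8}$$

*and neither resampling scheme estimates the law of $a'\Theta(Z)$ consistently.*

**Remark 5.** (i) Part (ii) shows that the envelopes cost nothing to first order. If $V$ has $d+1$ points, then $\Theta$ is linear and the interval is asymptotically the Wald interval. (ii) Part (iii) applies already to the bivariate normal distribution. There the limit of the bootstrap distribution does not reproduce the variance of the limit law, which is the use suggested in [4]. The percentile interval from the same resamples is nevertheless valid.

## 5 Concluding remarks

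For half-sample percentile intervals, resistance to a bounded number of outliers can take the place of a consistency theorem. Nonlinearity, an unusual rate and a growing dimension cannot cause asymptotic undercoverage except through median bias.

The results have limits. They do not remove median bias, so without symmetry the value $a'T(F)$ is covered only to the extent given by (6). The constant $C$ has not been optimized, and the finite sample bound is informative only for large $K$. Envelopes may be hard to compute, although any outer bounds for them preserve the guarantee, and Theorems 3 and 4 give conditions under which they can be omitted. Finally, the intervals concern one contrast at a time. Simultaneous regions, and the best dependence on $K$, are left open.

## Appendix

*Proof of Proposition 1.* Consider a sample in which the original points outnumber the other points by at least $2d+2$. Its projected medians and scales are bounded in terms of the original data. At least half of the points, and hence at least $d+1$ original ones, project to within $\sigma$ of the projected median. General position then bounds $\sigma$ away from zero. Since $\psi$ is bounded and the denominator in (3) is at least $w(1/2)/2$, the values of $\mu$ are bounded too. Thus $O(0,\cdot)$ is bounded while $O(x,\cdot)$ grows linearly in $\|x\|$, and $T$ is bounded uniformly over such samples.

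If $j$ data points are replaced, the excess of original over replaced points in a half-sample is $B-j$, where $B$ is binomial $(n,1/2)$. A further $K$ changes reduce it by at most $2K$. By Hoeffding's inequality, $B\ge n/2-\sqrt{n\log(1/\alpha)}$ with probability at least $1-\alpha^2>1-\alpha$. Both envelopes are bounded on this event, and the claim follows from (2). □

*Proof of Lemma 1.* Clearly $p_i$ does not involve $X_i$, and $|p-p_i|\le q\epsilon$. Put

$$\eta_i=\frac{\mathbf 1\{Y_i\ne*\}-q}{\sqrt{q(1-q)}},\qquad a_i=E^*(f(Y)\eta_i)=\rho(p-p_i),\qquad s^2=\sum a_i^2.$$

We may assume $s>0$. Let $W=\sum a_i\eta_i/s$. We have $|a_i|\le\epsilon\sqrt{q(1-q)}$ and $E^*|\eta_i|^3\le1/\sqrt{q(1-q)}$. The third absolute moments of the summands of $W$ therefore add up to at most $\epsilon/s$.

For a sum of independent centered variables with total variance one, the $L^1$ distance between its distribution function and $\Phi$ is at most the sum of the third absolute moments [22]. So, with the data fixed, $Y$ can be coupled with $N$ in such a way that $E|W-N|\le\epsilon/s$. Among $[0,1]$-valued variables with mean $p$, the covariance with $N$ is largest for the indicator of an upper tail of $N$, where it equals $I(p)$. Hence

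$$s=E\big((f-\tfrac12)W\big)\le E\big((f-\tfrac12)N\big)+\frac{\epsilon}{2s}\le I(p)+\frac{\epsilon}{2s}.$$

Thus $s^2\le sI(p)+\epsilon/2\le(s^2+I(p)^2+\epsilon)/2$, as required. □

*Proof of Lemma 2.* First let $n=1$. Let $[h_0,h_1]\subset(0,1)$ be the smallest closed interval containing the range of $h$, and let $m$ be the minimum of $I$ on it. The function $I$ is concave and vanishes at $0$ and $1$. So $I(y)/y$ decreases, $I(y)/(1-y)$ increases, and $I(y)\ge\frac12\min(y,1-y)$. Since $h_1\le e^\delta h_0$ and $1-h_0\le e^\delta(1-h_1)$, it follows that $I\le e^\delta m$ on $[h_0,h_1]$. Also $v=\mathrm{Var}\,h$ satisfies

$$\sqrt v\le\tfrac12(h_1-h_0)\le\tfrac12(e^\delta-1)\min(h_0,1-h_1)\le(e^\delta-1)m.$$

Put $R=(I(h)^2+e^{2\delta}v)^{1/2}$. Then $I(h)\le R\le e^\delta m+e^\delta(e^\delta-1)m=e^{2\delta}m$, and so

$$R-I(h)=\frac{e^{2\delta}v}{R+I(h)}\ge\frac v{2m}.$$

Since $I''=-1/I$, Taylor's formula gives $I(Eh)\le EI(h)+v/(2m)\le ER$.

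The induction is that of [17]. The function $\bar h=E_nh$ satisfies the hypothesis in $n-1$ variables, so

$$I(Eh)\le E\Big(I(\bar h)^2+e^{2\delta}\sum_{i<n}\mathrm{Var}_i\,\bar h\Big)^{1/2}.$$

The case $n=1$ gives $I(\bar h)\le E_n(I(h)^2+e^{2\delta}\mathrm{Var}_n\,h)^{1/2}$. Convexity of the standard deviation gives $(\mathrm{Var}_i\,\bar h)^{1/2}\le E_n(\mathrm{Var}_i\,h)^{1/2}$ for $i<n$. Substitute these bounds, and use the fact that the Euclidean norm of a mean vector is at most the mean of the norm. □

*Proof of Lemma 3.* By enlarging $C_t$, we may assume that $\epsilon$ is small in terms of $t$. Put

$$s=\log(1/\epsilon),\qquad\ell=\sqrt{\epsilon/s},\qquad r=s\ell=\epsilon/\ell.$$

Then $\epsilon\le\ell\le r\le1$ and $2r<t$.

Let $\Lambda(v)=1/(1+e^{-v})$ and $\lambda=\Lambda'=\Lambda(1-\Lambda)$. The logarithms of $\Lambda$, $1-\Lambda$ and $\lambda$ are 1-Lipschitz. For $x\in[0,t]$ put

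$$v=(x-g)/\ell,\qquad v_i=(x-g_i)/\ell,\qquad h=\Lambda(v),\qquad D(x)=Eh.$$

Then $D'(x)=E\lambda(v)/\ell$ and $|v-v_i|\le r$. In particular, $h$ satisfies the hypothesis of Lemma 2 with $\delta=2r$.

Since $v_i$ does not depend on $X_i$,

$$\mathrm{Var}_i\,h\le E_i(h-\Lambda(v_i))^2\le e^{2r}\ell^{-2}\lambda(v_i)^2E_i(g-g_i)^2.$$

Divide by $\lambda(v)\ge e^{-r}\lambda(v_i)$, take expectations, and then use $\lambda(v_i)\le e^r\lambda(v)$. This yields

$$\sum_iE\frac{\mathrm{Var}_i\,h}{\lambda(v)}\le\frac{e^{3r}}{\ell^2}\sum_iE\big[\lambda(v_i)(g-g_i)^2\big]\le\frac{e^{4r}(1+\epsilon)}{\ell^2}E\lambda(v).\tag{9}$$

Next, $I(y)/y$ is the mean of $N$ on a tail event of probability $y$. Jensen's inequality for the moment generating function bounds it by $\sqrt{2\log(1/y)}$. Take $y=\Lambda(-|v|)$, so that $I(h)=I(y)$, $y\le2\lambda(v)$ and $\log(1/y)\le1+|v|$. As $|v|\le t/\ell$,

$$I(h)^2\le8\lambda(v)^2(1+|v|)\le8(1+t)\lambda(v)^2/\ell.\tag{10}$$

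Lemma 2, the Cauchy–Schwarz inequality, (9) and (10) give

$$I(D(x))^2\le E\lambda(v)\cdot E\frac{I(h)^2+e^{4r}\sum_i\mathrm{Var}_i\,h}{\lambda(v)}\le\kappa^2D'(x)^2,$$

where $\kappa^2=8(1+t)\ell+e^{8r}(1+\epsilon)=1+O(r)$. In other words, $(\Phi^{-1}\circ D)'\ge1/\kappa$ on $[0,t]$.

Put $\pi=P(g=0)$. Since $\Lambda(-s)\le\epsilon$, we have $D(r)\ge(1-\epsilon)\pi$ and $D(t-r)\le P(g<t)+\epsilon$. Integrating from $r$ to $t-r$ gives

$$P(g<t)+\epsilon\ge\Psi_{(t-2r)/\kappa}((1-\epsilon)\pi).$$

For $t'\ge0$ the function $\Psi_{t'}$ is concave and vanishes at zero, and it is 1-Lipschitz in $t'$. The right side is therefore at least $\Psi_t(\pi)-\epsilon-O(r)$. Since $r=\sqrt{\epsilon\log(1/\epsilon)}$, the lemma follows. □

*Proof of Theorem 1.* (i) We may assume that $K$ is large in terms of $\alpha,\beta,q$, and that $A=\{y:\tau(y)\le c\}$ is not empty. Put $\epsilon=1/K$ and

$$f(y)=\max\{0,\,1-d_H(y,A)/K\}.$$

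Then $f$ satisfies the hypothesis of Lemma 1, and $\mathbf 1\{\tau\le c\}\le f\le\mathbf 1\{\tau_K^-\le c\}$. With $p$ and $p_i$ as in that lemma,

$$P^*(\tau(Y)\le c)\le p\le P^*(\tau_K^-(Y)\le c).\tag{11}$$

Let $\bar y$ be the point of $[\alpha,\beta]$ nearest to $y$. Define

$$g=\rho\big(\Phi^{-1}(\beta)-\Phi^{-1}(\bar p)\big),\qquad g_i=\rho\big(\Phi^{-1}(\beta)-\Phi^{-1}(\bar p_i)\big).$$

Then $0\le g\le t$, $\{g=0\}=\{p\ge\beta\}$ and $\{g<t\}=\{p>\alpha\}$.

Fix the data and put $J=[p-\epsilon,p+\epsilon]\cap[\alpha,\beta]$. If $J$ is empty, then $g_i=g$ for all $i$. Otherwise let $m=\min_JI$, so that $m\ge m_0=\min\{I(\alpha),I(\beta)\}$. Then

$$|g-g_i|\le\rho|p-p_i|/m\le\rho\epsilon/m_0.$$

Since $|(I^2)'|\le2\varphi(1)<1$, we also have $I(p)^2\le m^2+\epsilon$. Lemma 1 gives

$$\sum_i(g-g_i)^2\le\frac{I(p)^2+\epsilon}{m^2}\le1+\frac{2\epsilon}{m_0^2}.$$

Lemma 3 thus applies with a constant multiple of $1/K$ in place of $\epsilon$. It yields $P(p>\alpha)\ge\Psi_t(P(p\ge\beta))-C\varepsilon_K$, and (5) follows from (11).

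(ii) Take $\beta=1/2$, so that $t=\rho z$. If $M\le c$, then $P^*(\tau(Y)\le c)\ge1/2$. The event on the left of (5) implies $L\le c$. Hence

$$P(L\le c)\ge\Phi(b+\rho z)-C\varepsilon_K.$$

The same argument for $-\tau$ gives $P(U\ge c)\ge\Phi(-b+\rho z)-C\varepsilon_K$. Adding the two bounds and subtracting one proves (6). □

*Proof of Theorem 2.* Assume $\theta=0$, and give $\tau$ the value zero at the empty resample. As noted in Subsection 2.1, this does not affect $L$ or $U$. Changing the signs of all observations changes the sign of $M$. So zero is a median of $M$, and Theorem 1 gives the first bound.

For the second bound it suffices to take $K=0$. Fix $X_1,\dots,X_n$. For $s,s'\in\{-1,1\}^n$, let $\Gamma(s,s')$ be the value of $\tau$ on the points $s_iX_i$ with $s_i\ne s_i'$. Then $\Gamma(s',s)=-\Gamma(s,s')$. For uniform $s'$, these points form a half-sample of the data set $(s_iX_i)$. Hence $L>0$ for this data set only if $s$ belongs to

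$$B=\{s:P_{s'}(\Gamma(s,s')\le0)<\alpha\}.$$

Let $\pi$ be the uniform measure of $B$. For independent uniform $s$ and $s'$, antisymmetry gives

$$\pi^2/2\le P(s\in B,\ s'\in B,\ \Gamma(s,s')\le0)\le\alpha\pi.$$

So $\pi\le2\alpha$. Each $(s_iX_i)$ has the same law as $(X_i)$, and therefore $P(L>0)\le2\alpha$. Likewise $P(U<0)\le2\alpha$. □

*Proof of Theorem 3.* By the symmetry between $\tau$ and $-\tau$, it suffices to bound $\gamma=\limsup P(L>c_n)$. Pass to a subsequence along which this is a limit, and write $\gamma=\Phi(s-z)$ with $s\in[-\infty,\infty]$. Put $p^{(0)}=P^*(\tau(Y)\le c_n)$ and $p^{(k)}=P^*(\tau_k^-(Y)\le c_n)$ for $k\ge1$. We claim that

$$1-\gamma\ge\Psi_{z+\Phi^{-1}(\beta)}\big(\limsup P(p^{(0)}\ge\beta)\big),\qquad\alpha<\beta<1.\tag{12}$$

If $K\to\infty$, this follows from (5). If $K=0$, then (7) gives $E(p^{(k)}-p^{(0)})\to0$ for fixed $k$. For $\alpha<\alpha'<\min(\beta,1/2)$ it follows that

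$$P(L\le c_n)\ge P(p^{(k)}>\alpha')-o(1).$$

Apply (5) with $\alpha'$ and $k$. Letting $n\to\infty$, then $k\to\infty$, and then $\alpha'\downarrow\alpha$ proves (12).

Inequality (12) can be rewritten as

$$\limsup P(p^{(0)}\ge\beta)\le\Phi(-s-\Phi^{-1}(\beta))=P(\Phi(N-s)\ge\beta).$$

In case (i) the left side is at least $1/2$ for $\beta=1/2$. Hence $s\le0$ and $\gamma\le\alpha$. In case (ii), integration over $\beta$ and Fatou's lemma give

$$\tfrac12\le\limsup Ep^{(0)}\le\alpha+\int_\alpha^1P(\Phi(N-s)\ge\beta)\,d\beta=E\max\{\alpha,\Phi(N-s)\}.$$

The right side decreases strictly in $s$, so $s\le s_\alpha$.

For the last assertion put $W=\sqrt n(\tau(Y)-c_n)$. Shifting all observations by $ha/\sqrt n$ adds $h$ to $W$, unless the half-sample is empty. Since the Fisher information is finite, the shift changes the joint law of the data by at most $C|h|$ in total variation. For $\eta>0$, the events $\{|W+3\eta j|\le\eta\}$, $1\le j\le J$, are disjoint, so one of them has probability at most $1/J$. Therefore

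$$P(|W|\le\eta)\le1/J+3C\eta J+2^{-n}.$$

Let $n\to\infty$, $\eta\to0$ and $J\to\infty$ in this order. Together with $\sqrt n(\tau_k^+-\tau_k^-)=o_p(1)$, this proves (7). □

*Proof of Lemma 4.* Write $m,\sigma$ for the median and scale of $F_u$, and $m_n,\sigma_n$ for those of $G_{nu}$. By A1, $m$ and $\sigma>0$ are continuous in $u$. All limits of projected quantities below are uniform in $u$.

The jumps of $G_{nu}$ are $o(n^{-1/2})$. So $G_{nu}(m_n)$ and $G_{nu}(m_n+\sigma_n)-G_{nu}(m_n-\sigma_n)$ both equal $1/2+o(n^{-1/2})$. Positivity of $f_u$ gives $m_n\to m$ and $\sigma_n\to\sigma$. By the mean value theorem, $\sqrt n(m_n-m)$ and $\sqrt n(\sigma_n-\sigma)$ converge to the solution $(\dot m,\dot\sigma)$ of the linear equations $\Delta(0)=0$ and $\Delta(1)=\Delta(-1)$, where

$$\Delta(r)=H(u,m+\sigma r)+(\dot m+r\dot\sigma)f_u(m+\sigma r).$$

Let $\chi$ be $\omega$ or $\psi$. Both $w(s)$ and $w(s)/s$ are Lipschitz, so $\chi$ is Lipschitz with $|\chi'(r)|\le C/(1+r^2)$. Integration by parts and dominated convergence give

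$$\sqrt n\int\chi\Big(\frac{y-m_n}{\sigma_n}\Big)\,d(G_{nu}-F_u)(y)\to-\int\chi'(r)H(u,m+\sigma r)\,dr.$$

The gradient of $\int\chi((y-m)/\sigma)\,dF_u(y)$ in $(m,\sigma)$ is $-\int\chi'(r)(1,r)f_u(m+\sigma r)\,dr$. It is continuous in $(u,m,\sigma)$ by Scheffé's lemma. Hence each integral in (3) has derivative

$$-\int\chi'(r)\Delta(r)\,dr.\tag{13}$$

The denominator in (3) is positive, and the quotient rule proves the first assertion.

Put $e(u)=\mu(F_u)+O_*\sigma(F_u)-u'\theta$. This function is continuous and nonnegative, and it vanishes exactly on $V$. By the first assertion,

$$\sqrt n\big(O(\theta+x/\sqrt n,G_n)-O_*\big)=\sup_u\frac{u'x-\zeta(u)-\sqrt n\,e(u)+o(1)}{\sigma(G_{nu})}\to\Omega_\zeta(x).$$

Indeed, the lower bound comes from restricting $u$ to $V$. For the upper bound, nearly maximizing directions have $\sqrt n\,e(u)$ bounded, and so accumulate in $V$. The functions on the left are convex in $x$, so the convergence is locally uniform. By A2, $\Omega_\zeta(x)\to\infty$ as $\|x\|\to\infty$. Their minimizers are therefore bounded and accumulate at minimizers of $\Omega_\zeta$. □

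*Proof of Remark 4*(i). Suppose that $V=\{u_0,\dots,u_d\}$. By A2, the vectors $u_j/\sigma(F_{u_j})$ are affinely independent, and some convex combination of them with positive coefficients vanishes. The same combination of the $d+1$ affine functions defining $\Omega_\zeta$ is constant in $x$. Their maximum is thus smallest exactly where they are all equal. This linear system has a unique solution, which is linear in $\zeta$.

Now let $d=2$, and suppose that $\Omega_Z$ has two minimizers. At their midpoint every maximizing direction is orthogonal to the segment joining them. The origin lies in the convex hull of the maximizing directions, so these are exactly one pair $\pm u$. The ratio in (4) is odd in $u$, so two opposite directions in $V$ force $O_*=0$. Then $V$ is the whole circle, and the function being maximized is odd. An odd function with maxima at both $u$ and $-u$ vanishes identically. All directions would then be maximizing, a contradiction. □

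*Proof of Theorem 4.* Halfspaces form a Donsker class. Take any finite number of conditionally independent resamples. By the multiplier and bootstrap central limit theorems [23, Sections 2.9 and 3.6], the empirical distributions of the sample and of the resamples, centered at $F$ and multiplied by $\sqrt n$, converge jointly to

$$\mathbb B,\quad\mathbb B+\mathbb B_1,\quad\mathbb B+\mathbb B_2,\ \dots,$$

where the bridges are independent and have bounded continuous paths. Here half-sampling corresponds to multipliers $0$ and $2$.

Altering $K$ coordinates changes the empirical distribution of a half-sample by $O_p(K/n)=o_p(n^{-1/2})$, uniformly over the alterations. Pass to an almost sure representation and apply Lemma 4 to arbitrary sequences of alterations. It follows that $\sqrt n(\tau_K^\pm(Y)-a'\theta)$ is tight. Markov's inequality then proves (i). Under A3, the same argument shows that for the $j$-th resample both envelopes, so normalized, converge to $a'\Theta(Z+Z_j)$. The convergence is joint in $j$, and joint with that of the estimator to $\Theta(Z)$.

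(ii) Let $Q$ be the location score of $F$. Put

$$H_x(u,y)=E\big[x'Q(X)\mathbf 1\{u'X\le y\}\big],\qquad\xi=(EQQ')^{-1}\mathbb BQ.$$

Then $\xi$ is a nondegenerate normal vector, independent of $\mathbb B-H_\xi$. The translates of $F$ by $x/\sqrt n$ satisfy the hypothesis of Lemma 4 with $H=H_x$. By equivariance, $\dot\mu_{H_x}(u)=u'x$ and $\dot\sigma_{H_x}=0$. Thus $Z(u)=u'\xi+Z^\circ(u)$ with $Z^\circ$ independent of $\xi$, and

$$\Theta(Z+Z_1)=\xi+\xi_1+\Theta(Z^\circ+Z_1^\circ).$$

Consequently the conditional distribution function of $a'\Theta(Z+Z_1)$ given $Z$ is continuous and strictly increasing. Each of its quantiles is $a'\xi$ plus an independent variable, and so has a positive density.

The joint moments of the resampling distribution function at finitely many points are probabilities involving finitely many independent resamples. They converge by the first part of the proof. Hence the resampling distribution functions converge in finite-dimensional law, and the quantiles converge as stated.

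These limits are the same for all the schemes in the theorem. Applying (6) to half-samples with $K\to\infty$ and $K=o(\sqrt n)$ therefore proves the coverage bound for all of them.

If $O_*=0$, then $Z$ is odd in $u$, and the substitution $u\mapsto-u$ gives $\Theta(-\zeta)=-\Theta(\zeta)$ for odd $\zeta$. If $V$ has $d+1$ points, then $\Theta$ is linear. In both cases $M_\infty$ is symmetric, so $b=0$.

(iii) Assume $\theta=0$. Let $\mathcal C$ be the space of odd continuous functions on the sphere.

First, we show that $Z$ has full support in $\mathcal C$. By symmetry and (13), $Z(u)=\mathbb B\,g(\cdot,u)$, where, with $\sigma_u=\sigma(F_u)$ and $R_u=u'X/\sigma_u$,

$$g(x,u)=\gamma_u\,\mathrm{sign}(u'x)+\frac{\sigma_u\psi(u'x/\sigma_u)}{E\omega(R_u)},\qquad\gamma_u=\frac{-E[R_u\omega'(R_u)]}{2f_u(0)E\omega(R_u)}>0.$$

The support of $Z$ is a closed subspace of $\mathcal C$. If it were proper, a nonzero odd signed measure $\nu$ would satisfy $\int Z\,d\nu=0$ almost surely. Since $F$ has a positive density, $\int g(x,u)\,d\nu(u)=0$ would hold for almost every $x$. Letting $x\to0$ along rays gives

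$$\int\mathrm{sign}(u'v)\,\gamma_u\,d\nu(u)=0\quad\text{for almost every }v\in S^{d-1}.$$

The hemispherical transform is injective on odd measures, because its multipliers on spherical harmonics of odd degree are nonzero [24]. As $\gamma_u$ is even and positive, $\nu=0$, a contradiction.

Second, we show that $a'\Theta$ is not additive. Since $d\ge2$, there are unit vectors $u_0,\dots,u_d$ and $v_0,\dots,v_d$ such that each family has the origin in the interior of its convex hull, and all the points $\pm u_j,\pm v_j$ are distinct. Suppose that $\zeta(u)=u'x+\sigma_ue(u)$, where $e\in\mathcal C$ equals $-\|e\|_\infty$ at all points of one of the two families. Then $x$ is the unique minimizer of $\Omega_\zeta$.

Choose $\zeta_1$ of this form with $x=a$, using the $v_j$, and with $\zeta_1=0$ on neighborhoods of the points $\pm u_j$. This is possible if $\|e\|_\infty$ is large. Choose $\zeta_0$ of this form with $x=0$, using the $u_j$, supported in those neighborhoods, and with $\|\zeta_0/\sigma\|_\infty\ge\|\zeta_1/\sigma\|_\infty$. Then

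$$\Theta(\zeta_0)=0,\qquad\Theta(\zeta_1)=a,\qquad\Theta(\zeta_0+\zeta_1)=0.$$

Minimizers are continuous in $\zeta$ at points of uniqueness. By full support, with positive probability,

$$a'\Theta(Z+Z_1)\ne a'\Theta(Z)+a'\Theta(Z_1).\tag{14}$$

Finally, $\|\Theta(Z)\|\le C\|Z\|_\infty$, so $a'\Theta(Z)$ is square integrable. Its mean is zero. Let $v^{(k)}$ be the variance of its component in the $k$-th Wiener chaos. By positive homogeneity, $\Theta(Z+Z_1)=\sqrt2\,\Theta((Z+Z_1)/\sqrt2)$. Mehler's formula then gives

$$E\,\mathrm{Var}\big(a'\Theta(Z+Z_1)\mid Z\big)=\sum_{k\ge1}2(1-2^{-k})v^{(k)}.$$

If $v^{(k)}=0$ for all $k\ge2$, then $a'\Theta(Z)$ would be a measurable linear functional of $Z$, contrary to (14). This proves (8).

If a resampling scheme were consistent, the limits $D_j=a'(\Theta(Z+Z_j)-\Theta(Z))$, $j=1,2$, would be independent, each with the law of $a'\Theta(Z)$. Then $E(D_1-D_2)^2/2$ would equal the right side of (8). But it equals the left side, so neither scheme is consistent. □
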